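\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hp}{\widehat{\phi}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\tX}{\widetilde{X}}

\begin{document}

\begin{center}
{\Large\bf Adjusting for a Hilbert-Space-Valued Covariate\\[4pt]
Without a Correct Model:\\[4pt]
Fourth-Root, Cube-Root and Root-$n$ Rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

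\bigskip
\noindent\textbf{Abstract:}
Hilbert-space principal component regression (HS-PCR) with a fixed number of components estimates a least-squares projection at rate $n^{-1/2}$, whether or not the linear model is correct. We ask whether this robustness survives when the coefficient of a scalar covariate is to be adjusted for the \emph{whole} Hilbert-space-valued covariate. It does not. For bounded covariates, with no conditions on the spectrum and no smoothness of the slope, the best deterministic eigenvalue threshold has worst-case error of exact order $n^{-1/4}$. Drawing the threshold at random improves this to $n^{-1/3}$, up to a logarithm. No choice of the number of components, and no average over such choices, beats $n^{-1/3}$, even if it is made by an oracle. These limits belong to the method and not to the problem. We construct a one-pass estimator that attains the minimax rate $n^{-1/2}$ and is asymptotically normal, with the usual sandwich variance, at every distribution in the model. Finally, the uniform root-$n$ rate is unattainable if boundedness is replaced by any moment condition on the norm of the covariate.

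\section{Introduction}

In many biomedical studies an image is a confounder. The question concerns a scalar covariate, such as a genotype or a treatment, and the image enters the regression so that the coefficient of that covariate is adjusted for it. The outcome is rarely believed to be linear in the image. The coefficient is then understood as a parameter of the best linear approximation \citep{White80,Buja19}, and inference should remain valid under that reading.

We study
\begin{equation}\label{model}
Y=\alpha+\beta X+\ip{\gamma}{Z}+\varepsilon,\qquad
\E\varepsilon=0,\quad \E(\varepsilon X)=0,\quad \E(\varepsilon Z)=0,
\end{equation}
where $X$ is real and $Z,\gamma$ belong to a separable, infinite-dimensional Hilbert space $\mathcal H$. The error is uncorrelated with the covariates, but its conditional mean need not vanish. Thus \eqref{model} says only that a best linear predictor exists.

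\citet{Li25} propose HS-PCR, which regresses $Y$ on $X$ and $m$ estimated principal component scores of $Z$. They choose $m$ by the proportion of variance explained (PVE). Their target is the projection of $Y$ on $X$ and the first $m$ population scores, and their root-$n$ theory for fixed $m$ does not need a correct model. Their coefficient of $X$ depends on $m$, and it tends to $\beta$ as $m\to\infty$. It is natural to ask whether HS-PCR, with more and more components, gives equally robust inference for $\beta$.

Root-$n$ results for $\beta$ in partial functional linear regression \citep{Shin09,Kong16} assume a correct model, together with conditions on eigenvalue decay, eigenvalue spacing and smoothness. Work on projection parameters, in turn, mostly treats $d$ given regressors with a well-conditioned Gram matrix. There, least squares has a leverage bias of order $d/n$ \citep{Cattaneo19}. Normal approximations hold for $d$ up to about $n^{1/2}$ \citep{Kuchibhotla20}, and up to about $n^{2/3}$ after bias correction \citep{Chang23}. Higher-order corrections and cross-fitting go further under rate conditions on the nuisance functions \citep{Liu17,Newey18}. In our problem the covariance operator has no bounded inverse, the regression of $X$ on $Z$ can be approximated arbitrarily slowly, and the regressors are selected from the same sample. To our knowledge, the attainable rates in this setting have not been determined. We make three contributions.

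First, we find the worst-case error of HS-PCR when it keeps the sample eigenvalues above a level $t$. For $t\ge n^{-3/4}$ it is of order $t^{1/2}+(nt)^{-1/2}$, and no $t$ does better than $n^{-1/4}$ (Theorem~\ref{T1}). The second term is a selection bias. It is present although the selection never uses $Y$, and it is the square root of the familiar leverage bias.

Second, we show that every way of choosing or averaging the number of components is limited to $n^{-1/3}$ (Theorem~\ref{T2}). Ridge regression, which is one such average, attains this rate. Ordinary HS-PCR attains it up to a logarithm if its threshold is drawn at random, independently of the data (Theorem~\ref{T3}).

Third, we give an estimator that is uniformly root-$n$ consistent and asymptotically linear (Theorem~\ref{T4}), and we show that the uniform rate cannot be had under moment conditions on $\|Z\|$ alone (Theorem~\ref{T5}). The estimator combines known ideas. It uses a regularized residual of $X$ as an instrument, as in \citet{Zhang14} and \citet{Armstrong20}. It builds that instrument sequentially so as to obtain a martingale, as \citet{Deshpande18} do for adaptively collected data. The recursion is that of \citet{Widrow60}, whose prediction error was analyzed without a correct model by \citet{Cesa96}, \citet{Bach13} and \citet{Dieuleveut16}. What we add is that this combination removes the misspecification bias in infinite dimensions, and a step-size rule that gives the sandwich limit with no rate conditions.

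Section~\ref{S2} treats HS-PCR and Section~\ref{S3} the sequential estimator. Section~\ref{S4} lists what remains open. All proofs are in the supplement.

\section{Principal component adjustment for the whole covariate}\label{S2}

\subsection{The Projection Coefficient}

We observe $n$ independent copies of $(Y,X,Z)$ with law $P$, and $\mathbb P_n$ is the empirical measure. For $a,b$ in a Hilbert space, $ab^\top$ is the operator $h\mapsto\ip bh a$. The letters $c,C$ denote positive universal constants, and $n$ is assumed to exceed a universal constant.

Let $\tX$ be the residual of $X$ after projection on the closure in $L^2(P)$ of $\{a+\ip hZ:a\in\mathbb R,\ h\in\mathcal H\}$. The projection itself need not have a slope in $\mathcal H$. We assume the following.

\smallskip
\noindent (B1) (Bounded covariates) $|X|\le1$ and $\|Z\|\le1$.

\noindent (B2) (Projection model) Equation \eqref{model} holds, and $\E(\varepsilon^2\mid X,Z)\le1$.

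\noindent (B3) (Identifiability) $\Omega=\E\tX^2>0$.

\smallskip
\noindent Then $\beta=\E(\tX Y)/\Omega$. The coefficient studied by \citet{Li25} is given by the same formula with $\tX$ replaced by the residual of $X$ on a constant and $m$ scores. That residual converges to $\tX$ in $L^2(P)$.

Let $\mathcal P$ be the set of laws satisfying (B1)--(B3) with $|\alpha|\le1$, $\|\gamma\|\le1$ and $\Omega\ge1/4$. We measure an estimator $\hb$ by
\[
\mathcal R_n(\hb)=\sup_{P\in\mathcal P}\E\min\{1,|\hb-\beta|\}.
\]

\subsection{The HS-PCR Estimators and Their Averages}

Write $\bX,\bY,\be\in\mathbb R^n$ for the data vectors and $\bZ h=(\ip h{Z_i})_{i\le n}$. Let $u=n^{-1/2}(1,\dots,1)^\top$ and $J=I-uu^\top$. The sample covariance operator $\widehat V=n^{-1}\bZ^\top J\bZ$ has positive eigenvalues $\hl_1\ge\hl_2\ge\cdots$ and eigenvectors $\hp_j$. Ties are broken by any rule that uses only the $Z_i$. This is the construction of \citet{Li25} when their projection subspace contains the data. The score vectors $v_j=(n\hl_j)^{-1/2}J\bZ\hp_j$ are orthonormal. The HS-PCR coefficient of $X$ with $m\ge0$ components is
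\begin{equation}\label{pcr}
\hb_m=\frac{\bX^\top(I-H_m)\bY}{\bX^\top(I-H_m)\bX},\qquad H_m=uu^\top+\sum_{j\le m}v_jv_j^\top .
\end{equation}
If $m$ exceeds the rank of $\widehat V$, all components are used. A ratio with denominator zero is set to zero. The threshold estimator is $\hb(t)=\hb_{m(t)}$, where $m(t)=\#\{j:\hl_j>t\}$.

More generally, one may replace $H_m$ by $uu^\top+\sum_jq(\hl_j)v_jv_j^\top$ for a nondecreasing filter $q$ with values in $[0,1]$. This matrix is a convex combination of the $H_m$, so the resulting estimator is a convex combination of the $\hb_m$. The filter $q(\lambda)=\lambda/(\lambda+t)$ gives the ridge estimator $\hb^{\rm ridge}(t)$, with penalty $t\|\gamma\|^2$.

\begin{remark}[Why thresholds]\label{Rpve}
Neither a prescribed $m\ge1$ nor the PVE rule, at any level, is uniformly consistent on $\mathcal P$. Let $s$ be a random sign and $\psi$ a unit vector. Let $(X,Z,Y)$ equal $(s,0,s)$, $(s,n^{-2}s\psi,-s)$ or $(0,s\psi,s)$ with probabilities proportional to $1$, $1$ and $n^{-2}$. Then \eqref{model} holds with $\varepsilon=Y$ and $\beta=0$. With probability tending to one the third type is not observed, so that $Y_i=X_i-2n^2\ip\psi{Z_i}$ for all $i$, and $\hb_m=1$ for every $m\ge1$. A threshold prevents the use of such a component of negligible variance.
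\end{remark}

\subsection{Deterministic Thresholds: The Fourth-Root Rate}

\begin{theorem}[Worst-case error at a fixed threshold]\label{T1}
For $0<t\le1$,
\[
\mathcal R_n\{\hb(t)\}\ge c\min\{1,\ t^{1/2}+(nt)^{-1/2}\}.
\]
For $n^{-3/4}\le t\le1$, also $\mathcal R_n\{\hb(t)\}\le C\{t^{1/2}+(nt)^{-1/2}\}$. Hence
\[
c\,n^{-1/4}\le\inf_{t>0}\mathcal R_n\{\hb(t)\}\le C\,n^{-1/4}.
\]
\end{theorem}

\begin{remark}[Selection bias]
The term $t^{1/2}$ is the confounding left in the discarded components. The other term is due to misspecification: if $\E(\varepsilon\mid X,Z)=0$, then $n^{-1}\bX^\top(I-H_{m(t)})\be$ has second moment at most $1/n$ for every $t$. Under \eqref{model} alone, the sample variance of a score can be correlated with its sample covariance with $\varepsilon$. If $M$ population eigenvalues lie near $t$, the retained scores are those whose sample variances came out large, and their covariances with $\varepsilon$ lean in one direction. The resulting bias is of order $(M/n)^{1/2}$, and $M$ can be of order $1/t$.
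\end{remark}

\subsection{Arbitrary Selection Rules: The Cube-Root Barrier}

The next result holds for all $m$ simultaneously. It therefore covers PVE, cross-validation and an oracle who knows $\beta$.

\begin{theorem}[No number of components suffices]\label{T2}
\leavevmode
\begin{itemize}
\item[(a)] There are laws $P_n\in\mathcal P$ under which
$\Pr\{\min_{m\ge0}(\hb_m-\beta)\ge c\,n^{-1/3}\}\to1$.
\item[(b)] There is a single law $P\in\mathcal P$ under which
\[
\Pr\Big\{\min_{m\ge0}(\hb_m-\beta)\ge c\,n^{-1/3}(\log n)^{-4}\Big\}\to1 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
All the errors have the same sign, so the bounds also hold for every data-dependent convex combination of the $\hb_m$. This includes ridge regression and all other monotone filters. The misspecification in the examples is of an ordinary kind: the effect of $X$ differs between subgroups that have different images. In the examples for Theorems~\ref{T1} and~\ref{T2}(a), $Z$ has finite rank, and an arbitrarily small change of probabilities makes its positive eigenvalues distinct. Thus the projection-accuracy and spectral-gap assumptions of \citet{Li25} do not exclude them.
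\end{remark}

\subsection{Reaching the Barrier: Random Thresholds}

\begin{theorem}[Ridge regression and randomized HS-PCR]\label{T3}
Let $n^{-3/4}\le t\le1$, and let $T$ be uniform on $[t,2t]$ and independent of the data. Then
\[
\mathcal R_n\{\hb^{\rm ridge}(t)\}\le C\Big(t^{1/2}+\frac1{nt}\Big),\qquad
\mathcal R_n\{\hb(T)\}\le C\Big(t^{1/2}+\frac{\log^2n}{nt}\Big).
\]
The first bound is of order $n^{-1/3}$ at $t=n^{-2/3}$. The second is of order $n^{-1/3}(\log n)^{2/3}$ at $t=(n^{-1}\log^2n)^{2/3}$.
\end{theorem}

\begin{remark}
By Theorems~\ref{T2} and~\ref{T3}, the best worst-case rate among convex combinations of HS-PCR estimators is exactly $n^{-1/3}$. The estimator $\hb(T)$ involves no averaging: it is one least-squares fit on the leading scores. It improves on every deterministic threshold by a power of $n$ because a given law can produce a large selection bias at only a small fraction of thresholds.
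\end{remark}

\section{Root-$n$ adjustment by sequential residuals}\label{S3}

\subsection{The Estimator}

Equation \eqref{model} makes $\varepsilon_k$ orthogonal to any affine function of $(X_k,Z_k)$ whose coefficients are computed from other observations. In-sample residuals of $X$ are not of this form. We construct residuals that are of this form and that remain nearly orthogonal to $Z$ in the sample.

Put $U_k=(1,Z_k)\in\mathbb R\oplus\mathcal H$. Start with $S=0$, and let $\eta$ be the smallest number of the form $2^{-l}$ that is at least $n^{-1/2}$. For $k=1,\dots,n$:
\begin{enumerate}
\item Compute $e_k=X_k-\eta\ip S{U_k}$, and replace $S$ by $S+e_kU_k$.
\item If $\eta<1/2$ and $\|S\|^2>\eta n$, double $\eta$ and reset $S$ to $0$.
\end{enumerate}
The estimator is
\[
\tb_n=\sum_{k=1}^ne_kY_k\Big/\sum_{k=1}^ne_kX_k .
\]

\begin{remark}[Relation to ridge regression]
Let $G$ be the Gram matrix of the $U_k$, and let $G_-$ be its strictly lower triangular part. Without Step 2, the vector of the $e_k$ is $(I+\eta G_-)^{-1}\bX$, whereas ridge residuals have the form $(I+\eta G)^{-1}\bX$. \citet{KongValiant17} use the same triangular truncation to estimate spectral moments without bias.
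\end{remark}

\subsection{Minimax Rate and Asymptotic Normality}

For variance estimation, put $W=(1,X,Z)$ and $\widehat\theta=\{\mathbb P_n(WW^\top)+n^{-1/4}I\}^{-1}\mathbb P_n(YW)$. Define
\[
\widetilde\sigma_n^2=n\sum_{k}e_k^2(Y_k-\ip{\widehat\theta}{W_k})^2\Big/\Big(\sum_ke_kX_k\Big)^2 .
\]

\begin{theorem}[Root-$n$ estimation and inference]\label{T4}
\leavevmode
\begin{itemize}
\item[(a)] $\mathcal R_n(\tb_n)\le Cn^{-1/2}$, and every estimator has $\mathcal R_n\ge cn^{-1/2}$.
\item[(b)] For every law satisfying (B1)--(B3),
\[
\sqrt n(\tb_n-\beta)=\frac1{\sqrt n}\sum_{k=1}^n\frac{\tX_k\varepsilon_k}{\Omega}+o_P(1),
\qquad \widetilde\sigma_n^2\xrightarrow{P}\sigma^2=\frac{\E(\tX^2\varepsilon^2)}{\Omega^2}.
\]
\end{itemize}
\end{theorem}

\begin{remark}[Influence function]
The limit is that of an oracle who knows $\tX$, $\alpha$ and $\gamma$ and uses $\tX$ as an instrument. When $\sigma>0$, Wald intervals are asymptotically valid. This includes the law of Theorem~\ref{T2}(b), where no HS-PCR estimator is root-$n$ consistent. For a vector $X$, one applies the procedure to each coordinate, with the other coordinates appended to $Z$ and the result rescaled. The expansions then hold jointly.
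\end{remark}

\subsection{The Role of Boundedness}

\citet{Li25} work under $\E\|Z\|^4<\infty$. For our target, no condition of this type can replace (B1). Given a nondecreasing $\Psi:[0,\infty)\to[0,\infty)$, define $\mathcal P_\Psi$ as $\mathcal P$ with $\|Z\|\le1$ relaxed to $\E\Psi(\|Z\|)\le\Psi(1)+1$.

\begin{theorem}[Moment conditions do not suffice]\label{T5}
If $1\le R\le n/2$ and $\Psi(R)\le n$, then every estimator has worst-case risk at least $c(R/n)^{1/2}$ on $\mathcal P_\Psi$. Consequently, $\sqrt n$ times the minimax risk tends to infinity for every $\Psi$. For $\Psi(x)=x^4$ the minimax risk is at least $cn^{-3/8}$.
\end{theorem}

\section{Conclusions and discussions}\label{S4}

The robustness of HS-PCR to misspecification does not extend from a fixed number of components to the whole covariate. Selection bias limits deterministic thresholds to $n^{-1/4}$, and leverage bias limits every selection or averaging rule to $n^{-1/3}$. The fully adjusted coefficient is nevertheless estimable at the parametric rate, by a method that computes no eigenvectors.

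Three questions remain open. We do not know whether a rule that selects a single $m$ can avoid the logarithm in Theorem~\ref{T3}. We have not found the exact minimax rate under fourth moments. Finally, Theorem~\ref{T5} does not rule out root-$n$ inference for unbounded $Z$ whose linear functionals have uniformly bounded kurtosis, but our proof of Theorem~\ref{T4} does not cover that case.

\begin{thebibliography}{99}\small
\bibitem[Armstrong et al.(2020)]{Armstrong20} Armstrong, T. B., Koles\'ar, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.
\bibitem[Bach and Moulines(2013)]{Bach13} Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{Advances in Neural Information Processing Systems} 26.
\bibitem[Bousquet et al.(2020)]{Bousquet20} Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. \emph{Conference on Learning Theory}.
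\bibitem[Buja et al.(2019)]{Buja19} Buja, A., Brown, L., Berk, R., George, E., Pitkin, E., Traskin, M., Zhang, K. and Zhao, L. (2019). Models as approximations I. \emph{Statistical Science} 34, 523--544.
\bibitem[Cattaneo et al.(2019)]{Cattaneo19} Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies} 86, 1095--1122.
\bibitem[Cesa-Bianchi et al.(1996)]{Cesa96} Cesa-Bianchi, N., Long, P. M. and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Transactions on Neural Networks} 7, 604--619.
\bibitem[Chang et al.(2023)]{Chang23} Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.
\bibitem[Deshpande et al.(2018)]{Deshpande18} Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{International Conference on Machine Learning}.
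\bibitem[Dieuleveut and Bach(2016)]{Dieuleveut16} Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. \emph{Annals of Statistics} 44, 1363--1399.
\bibitem[Kong et al.(2016)]{Kong16} Kong, D., Xue, K., Yao, F. and Zhang, H. H. (2016). Partially functional linear regression in high dimensions. \emph{Biometrika} 103, 147--159.
\bibitem[Kong and Valiant(2017)]{KongValiant17} Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Annals of Statistics} 45, 2218--2247.
\bibitem[Kuchibhotla et al.(2020)]{Kuchibhotla20} Kuchibhotla, A. K., Rinaldo, A. and Wasserman, L. (2020). Berry--Esseen bounds for projection parameters and partial correlations with increasing dimension. arXiv:2007.09751.
\bibitem[Li et al.(2025)]{Li25} Li, X., Hoch, M. and Kosorok, M. R. (2025). Linear regression using principal components from general Hilbert-space-valued covariates. arXiv:2504.16780.
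\bibitem[Liu et al.(2017)]{Liu17} Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\bibitem[Minsker(2017)]{Minsker17} Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statistics and Probability Letters} 127, 111--119.
\bibitem[Newey and Robins(2018)]{Newey18} Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem[Shin(2009)]{Shin09} Shin, H. (2009). Partial functional linear regression. \emph{Journal of Statistical Planning and Inference} 139, 3405--3418.
\bibitem[Tropp(2015)]{Tropp15} Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning} 8, 1--230.
\bibitem[White(1980)]{White80} White, H. (1980). Using least squares to approximate unknown regression functions. \emph{International Economic Review} 21, 149--170.
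\bibitem[Widrow and Hoff(1960)]{Widrow60} Widrow, B. and Hoff, M. E. (1960). Adaptive switching circuits. \emph{IRE WESCON Convention Record} 4, 96--104.
\bibitem[Zhang and Zhang(2014)]{Zhang14} Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society B} 76, 217--242.
\end{thebibliography}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thetheorem}{S.\arabic{theorem}}

\begin{center}{\large Supplemental Materials}\end{center}

\section{Technical Details}

In the examples, $s$ and $s'$ are uniform random signs, all auxiliary variables are independent, and the vectors $\psi_j,\chi_l$ together form an orthonormal system. Each example has an event of probability at least $1/3$ on which $Z=0$ and $X=s$. This gives $\Omega\ge1/3$. We write $A+t$ for $A+tI$.

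\subsection{Preliminary Bounds}

\begin{lemma}\label{Ldesign}
Assume (B1). Let $n-2\le k\le n$ and $n^{-3/4}\le t\le1$. There is an event $\mathcal E_k$, determined by the first $k$ observations and of probability at least $1-Cn^{-10}$, on which every function $f=b(X-\bar X_k)+\ip h{Z-\bar Z_k}$ satisfies
\[
Pf^2\le2\,\mathbb P_kf^2+\tfrac t{16}(b^2+\|h\|^2).
\]
Here $P$ integrates over $(X,Z)$ with the sample means held fixed.
\end{lemma}

\begin{proof}
We use the following Bernstein inequality (\citealp[Chapter 7]{Tropp15}; \citealp{Minsker17}). Let $B_i$ be independent, centered, self-adjoint Hilbert--Schmidt operators with $\|B_i\|\le L$ and $\sum\E B_i^2\preceq\Gamma$. Then, for $x\ge\|\Gamma\|^{1/2}+L/3$,
\[
\Pr\Big(\Big\|\sum B_i\Big\|>x\Big)\le C\frac{\tr\Gamma}{\|\Gamma\|}\exp\Big(-\frac{x^2/2}{\|\Gamma\|+Lx/3}\Big).
\]
Let $W=(1,X,Z)$, $\Sigma=\E WW^\top$, $t'=t/48$ and $B_i=(\Sigma+t')^{-1/2}(\Sigma-W_iW_i^\top)(\Sigma+t')^{-1/2}$. We may take $L=3/t'$ and $\Gamma=kL\Sigma(\Sigma+t')^{-1}$. Since $\|\Sigma\|\ge1$, we have $\tr\Gamma/\|\Gamma\|\le6/t'$. With $x=k/2$, it follows that $\Sigma\preceq2\mathbb P_k(WW^\top)+t'$ outside an event of probability $Ct^{-1}e^{-cnt}$. The intercept of $f$ has square at most $2(b^2+\|h\|^2)$, which gives the claim.
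\end{proof}

For a filter $q$ with hat matrix $H=uu^\top+\sum_jq(\hl_j)v_jv_j^\top$, the estimation error is
\begin{equation}\label{decomp}
\frac{n^{-1}\bX^\top(I-H)\bZ\gamma+n^{-1}\bX^\top J\be-\Lambda(q)}{n^{-1}\bX^\top(I-H)\bX},
\qquad \Lambda(q)=\frac1n\sum_jq(\hl_j)(v_j^\top\bX)(v_j^\top\be).
\end{equation}
Let $P\in\mathcal P$ and $n^{-3/4}\le t\le1$. Let $q$ be the ridge filter or the indicator of $(T,\infty)$ with $t\le T\le2t$. The first term of the numerator is at most $\sup_\lambda\{1-q(\lambda)\}\lambda^{1/2}\le(2t)^{1/2}$ in absolute value. The second has mean absolute value at most $2n^{-1/2}$.

For the indicator filter, the denominator is $\mathbb P_nf^2$ with $f=X-\bar X_n-\ip h{Z-\bar Z_n}$, where the fitted slope satisfies $\|h\|^2\le1/t$. Since $Pf^2\ge\Omega\ge1/4$, the denominator is at least $1/16$ on $\mathcal E_n$. For the ridge filter, $I-H\succeq(I-H_{m(t)})/2$, so it is at least $1/32$. In both cases,
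\begin{equation}\label{reduce}
\E\min\{1,|\hb-\beta|\}\le C\{t^{1/2}+\E|\Lambda(q)|\}.
\end{equation}

Let $\widehat c_\varepsilon=n^{-1}\bZ^\top J\be$. By (B2), $\E\|\widehat c_\varepsilon\|\le2n^{-1/2}$. Also $v_j^\top\be=(n/\hl_j)^{1/2}\ip{\hp_j}{\widehat c_\varepsilon}$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{crude}
\E\Big(\frac1n\sum_{j:\hl_j>t}|v_j^\top\bX|\,|v_j^\top\be|\Big)\le2(nt)^{-1/2}.
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

The upper bound follows from \eqref{reduce} and \eqref{crude}. For the lower bound we use two laws with $\beta=0$ and $|Y|\le1$. Let $F=\bX^\top(I-H_{m(t)})\bY$. Both $|F|$ and the denominator in \eqref{pcr} are at most $n$, so the risk is at least $|\E F|/n$.

\emph{Omitted component.} Let $X=s$, let $Z$ equal $0$ or $t^{1/2}s\psi_1$ with equal probabilities, and let $Y=\ip{\psi_1}Z$. Then $m(t)=0$ and $\E F=(n-1)t^{1/2}/2$. So the risk is at least $ct^{1/2}$.

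\emph{Selection bias.} Put $a=10^{-4}$. By the first bound we may assume $t\le a/2$. Let $z$ equal $1$ with probability $a$, and equal $a$ otherwise. Then $\mu=\E z^2\in[a,2a]$. Set
\[
M=\lfloor\min\{an,\,a/(2t)\}\rfloor,\qquad \rho^2=2Mt/\mu\le1 .
\]
With probability $1/2$ let $(X,Z,Y)=(s,0,0)$. Otherwise draw a cell $j$ uniformly from $\{1,\dots,M\}$ and let
\[
X=sz,\qquad Z=\rho sz\psi_j,\qquad Y=s(z-\mu/z)/2 .
\]
Since $\E(z^2-\mu)=0$, this law belongs to $\mathcal P$ with $\varepsilon=Y$.

Identify the span of $\psi_1,\dots,\psi_M$ with $\mathbb R^M$, and put $\bZ_0=\bZ/\rho$. Let $N_j$ be the number of observations in cell $j$, and let $\kappa_j$ be the sum of their $z_i^2$. Then $\bar\kappa=\E\kappa_j=\mu\E N_j=nt/\rho^2$. With $D=\operatorname{diag}(\kappa_j)$ and $b=\bZ_0^\top u$, we have $n\widehat V/\rho^2=D-bb^\top$ and $\E\|b\|^2\le1$. Let $\Pi$ be the spectral projector of $D-bb^\top$ on $(\bar\kappa,\infty)$. Then $(I-H_{m(t)})\bZ_0=J\bZ_0(I-\Pi)$.

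Let $h=(1,\dots,1)^\top\in\mathbb R^M$. The vector $\bX-\bZ_0h$ has mean zero given $(\bZ,\bY)$, and $\E\bZ_0^\top J\bY=0$. Hence, with $g=\bZ_0^\top\bY$,
\[
-\E F=\E\,h^\top\Pi(g-b\,u^\top\bY)\ge\E\,h^\top\Pi g-M^{1/2}.
\]
Reversing all signs $s_i$ in cell $j$ preserves the law of the sample. It leaves $D$ and $g$ unchanged, and it reverses the sign of $\Pi_{jk}$ for $k\ne j$. Therefore $\E\,h^\top\Pi g=\E\sum_j\Pi_{jj}g_j$. Now $2g_j=(\kappa_j-\bar\kappa)-\mu(N_j-\E N_j)$. Since $\Pi$ maximizes $\tr\{\Pi'(D-bb^\top-\bar\kappa)\}$ over projectors $\Pi'$,
\[
\sum_j\Pi_{jj}(\kappa_j-\bar\kappa)\ge\tr\{\Pi(D-bb^\top-\bar\kappa)\}\ge\sum_j(\kappa_j-\bar\kappa)_+-\|b\|^2 .
\]
Each $\kappa_j$ is a sum of $n$ independent variables in $[0,1]$, and its variance is $v\ge an/(4M)\ge1/4$. Its fourth central moment is at most $3v^2+v\le7v^2$. H\"older's inequality gives
\[
\E(\kappa_j-\bar\kappa)_+=\tfrac12\E|\kappa_j-\bar\kappa|\ge\tfrac12(v/7)^{1/2}\ge\tfrac1{11}(an/M)^{1/2}.
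\]
Also $\mu\E|N_j-\E N_j|\le2a(n/M)^{1/2}$ and $0\le\Pi_{jj}\le1$. Altogether,
\[
-2\E F\ge(a^{1/2}/11-2a)(nM)^{1/2}-1-2M^{1/2}\ge c(nM)^{1/2}.
\]
The risk is thus at least $c(M/n)^{1/2}\ge c\min\{1,(nt)^{-1/2}\}$. The last assertion of the theorem follows by taking $t=n^{-1/2}$ and noting that $m(t)=0$ for all $t\ge1$. \qed

\subsection{Proof of Theorem \ref{T2}}

\emph{The laws.} Let $(p_j)_{j\ge1}$ and $(\pi_l)_{l\ge1}$ be probability vectors, and draw $j\sim p$ and $l\sim\pi$. Put $\theta_l=2^{-l}\pi_l^{1/2}$. Let $(X,Z,Y)$ be of one of three equally likely types:
\[
\text{1: }(s,\ s'\psi_j,\ -s),\qquad \text{2: }(s,\ 0,\ s),\qquad \text{3: }(s,\ 2^{-l}s\chi_l,\ \theta_ls).
\]
This law belongs to $\mathcal P$, with $\alpha=\beta=0$, $\gamma=\sum_l\pi_l^{1/2}\chi_l$, and $\varepsilon=-s,\,s,\,0$ on the three types.

Let $M=\lceil n^{2/3}\rceil$ and $p_*=\min_{j\le M+1}p_j$. Let $l_*$ be the least integer with $4^{-l_*}\le p_*/12$. For (a), take $p$ uniform on $\{1,\dots,M+1\}$ and $\pi_{l_*}=1$. For (b), take $p_j\propto\{j\log^2(j+1)\}^{-1}$ and $\pi_l\propto l^{-2}$. Then
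\begin{equation}\label{sizes}
\theta_{l_*}\pi_{l_*}\ge cn^{-1/3}\ \text{ in (a)},\qquad
\theta_{l_*}\pi_{l_*}\ge cn^{-1/3}(\log n)^{-4}\ \text{ in (b)}.
\end{equation}
We treat both cases together. All $O_P$ terms below are uniform in $m$.

\emph{Step 1: expansion of the numerator.} Split $\bX=x_1+x_2+x_3$ by type, and split $x_3=\sum_l\xi_l$ by the value of $l$. Then $\bY=-x_1+x_2+y_3$ with $y_3=\sum_l\theta_l\xi_l$. If $n_1,n_2$ are the numbers of observations of types 1 and 2, the numerator $F_m$ in \eqref{pcr} is
\begin{align*}
F_m={}&n_2-n_1+\|H_mx_1\|^2-\|H_mx_2\|^2+x_3^\top(I-H_m)y_3\\
&+x_1^\top H_m(x_3-y_3)-x_2^\top H_m(x_3+y_3).
\end{align*}
The $Z_i$ determine the types, $H_m$, $x_3$ and $y_3$. Given the $Z_i$, the nonzero entries of $x_1$ and $x_2$ are independent signs. By Hoeffding's inequality and a union bound over $m$, the last two terms are $O_P\{(n\log n)^{1/2}\}$.

Vectors in the range of $H_m$ are constant on type 2. Hence $\|H_mx_2\|^2=O_P(1)$, and with probability tending to one all denominators in \eqref{pcr} lie in $(0,n]$. Thus
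\begin{equation}\label{Fm}
F_m=\|H_mx_1\|^2+x_3^\top(I-H_m)y_3+O_P\{(n\log n)^{1/2}\}.
\end{equation}

\emph{Step 2: the effect of centering.} Put $N_l=\|\xi_l\|^2$, $\kappa_l=4^{-l}N_l$, $k_j=n\hl_j$ and $b=\bZ^\top u$. We have $\bZ\bZ^\top\xi_l=\kappa_l\xi_l$, $J\bZ\bZ^\top v_j=k_jv_j$ and $\bZ^\top v_j=k_j^{1/2}\hp_j$. It follows that
\[
(\kappa_l-k_j)\,v_j^\top\xi_l=k_j^{1/2}\ip{\hp_j}b\,u^\top\xi_l .
\]
Let $I_l=\{j:\frac23\kappa_l<k_j<\frac32\kappa_l\}$. For $j\notin I_l$ we have $|\kappa_l-k_j|\ge\max(k_j,\kappa_l)/3$, and so
\begin{equation}\label{leak}
|v_j^\top\xi_l|\le3\max(k_j,\kappa_l)^{-1/2}\,|\ip{\hp_j}b|\,|u^\top\xi_l| .
\end{equation}
Set $\Delta=(1+4\|b\|)\sum_l|u^\top\xi_l|$. Since $\E\|b\|^2\le1$ and $\E|u^\top\xi_l|\le\min(\pi_l^{1/2},n^{1/2}\pi_l)$, we have $\Delta=O_P(\log n)$.

Let $\mathcal L=\{l:n4^{-l}\pi_l\ge6\}$. For large $n$ it contains $l_*$, and all its elements are at most $\log n$. By Chernoff's bound, with probability tending to one, $N_l$ is within ten percent of $n\pi_l/3$ for all $l\le\log n$. On this event, each $l\in\mathcal L$ satisfies $\kappa_l\ge1$ and $\kappa_{l'}\le\kappa_l/3$ for all $l'>l$. Moreover, each $l'<l$ either belongs to $\mathcal L$ or has $\xi_{l'}=0$. So $I_l$ is disjoint from every other $I_{l'}$.

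Let $Q_l$ project on the span of $\{v_j:j\in I_l\}$. It commutes with $H_m$. The vector $\xi_l=2^l\bZ\chi_l$ lies in the span of $u$ and the $v_j$. Hence \eqref{leak} gives, for $l\in\mathcal L$,
\begin{equation}\label{local}
\|(I-Q_l)\xi_l\|\le\Delta,\qquad \|Q_l(x_3-\xi_l)\|\le\Delta .
\end{equation}
Consequently $|(x_3-\xi_l)^\top(I-H_m)\xi_l|\le2\Delta n^{1/2}$. Also $\sum_l\theta_l\le1$, and
$\E\|\sum_{l\notin\mathcal L}\theta_l\xi_l\|^2=\sum_{l\notin\mathcal L}n4^{-l}\pi_l^2/3\le2$. So \eqref{Fm} becomes
\begin{equation}\label{Fm2}
F_m=\|H_mx_1\|^2+\sum_{l\in\mathcal L}\theta_l\|(I-H_m)\xi_l\|^2+O_P(n^{1/2}\log n).
\end{equation}

\emph{Step 3: few components.} With probability tending to one, each $j\le M+1$ occurs at least $np_*/6$ times among the observations of type 1. These counts are eigenvalues of $\bZ^\top\bZ=n\widehat V+bb^\top$. Interlacing gives $k_M\ge np_*/6\ge2\kappa_{l_*}$. Hence $H_mQ_{l_*}=0$ for $m\le M$. By \eqref{local}, with probability tending to one,
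\[
\|(I-H_m)\xi_{l_*}\|^2\ge N_{l_*}-\Delta^2\ge n\pi_{l_*}/4\qquad\text{for all }m\le M.
\]

\emph{Step 4: many components.} For $m\ge M$ we have $\|H_mx_1\|^2\ge\|H_Mx_1\|^2$. Given the $Z_i$, the right side has mean $\sum_{i\text{ of type 1}}(H_M)_{ii}$ and variance at most $2(M+1)$. Restricted to the observations of types 2 and 3, the range of $H_M$ has dimension at most $1+\#\{l:N_l>0\}=O_P(n^{1/2})$. This bounds the sum of the remaining diagonal entries of $H_M$. So the conditional mean is $M+1-O_P(n^{1/2})$, and $\|H_Mx_1\|^2\ge M/2$ with probability tending to one.

By \eqref{Fm2} and Steps 3 and 4,
\[
\min_mF_m\ge\min\{M/2,\ n\theta_{l_*}\pi_{l_*}/4\}-O_P(n^{1/2}\log n).
\]
The denominators lie in $(0,n]$, so \eqref{sizes} completes the proof. \qed

\subsection{Proof of Theorem \ref{T3}}

By \eqref{reduce} it suffices to bound $\E|\Lambda(q)|$. We first consider filters $q(\lambda)=g(\lambda)\lambda/(\lambda+t)$, where $g$ is nonrandom and $0\le g\le2$.

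\emph{Step 1: reduction to stability.} From the first $k$ observations form
\[
A_k=\frac1n\sum_{i\le k}(Z_i-\bar Z_k)(Z_i-\bar Z_k)^\top,\qquad
r_k=(A_k+t)^{-1}\frac1n\sum_{i\le k}X_i(Z_i-\bar Z_k),
\]
and $a_k=g(A_k)r_k$. Since $|X_i|\le1$, we have $\|(A_k+t)^{1/2}r_k\|\le1$. In particular $\|a_k\|\le2t^{-1/2}$. With $Z^c=Z-\E Z$ and $V=\E Z^cZ^{c\top}$,
\[
\Lambda(q)=\ip{a_n}{\widehat c_\varepsilon}=\frac1n\sum_i\varepsilon_i\ip{a_n}{Z_i^c}-\bar\varepsilon_n\ip{a_n}{\bar Z_n^c}.
\]
We apply a second-moment argument from the theory of algorithmic stability \citep[see][]{Bousquet20}. Let $a^{-i}$ and $a^{-ij}$ be computed without the indicated observations. Put $\omega_i=\varepsilon_i\ip{a^{-i}}{Z_i^c}$ and $\omega_{ij}=\varepsilon_i\ip{a^{-ij}}{Z_i^c}$. By \eqref{model}, both have mean zero given all observations except the $i$th. Hence, for $i\ne j$,
\[
\E\omega_i\omega_j=\E(\omega_i-\omega_{ij})(\omega_j-\omega_{ji})\le\E(\omega_i-\omega_{ij})^2 .
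\]
Exchangeability and $\E(\varepsilon^2\mid X,Z)\le1$ now give
\begin{align}
\E|\Lambda(q)|\le{}&\frac2{nt^{1/2}}+\E|\ip{a_n-a_{n-1}}{Z_n^c}|\notag\\
&+\Big\{\frac1n\E\|V^{1/2}a_{n-1}\|^2+\E\|V^{1/2}(a_{n-1}-a_{n-2})\|^2\Big\}^{1/2}.\label{stab}
\end{align}

\emph{Step 2: adding one observation.} Fix $k\in\{n-2,n-1\}$. Write $A,r$ for $A_k,r_k$, and $A^+,r^+$ for $A_{k+1},r_{k+1}$. Let
$(x_0,z)=\{k/(k+1)\}^{1/2}(X_{k+1}-\bar X_k,\,Z_{k+1}-\bar Z_k)$ and $\zeta=x_0-\ip zr$. Then
\[
A^+=A+n^{-1}zz^\top,\qquad r^+-r=n^{-1}\zeta\,(A^++t)^{-1}z .
\]
Let $\E_k$ denote expectation given the first $k$ observations. On $\mathcal E_k$, Lemma~\ref{Ldesign} shows that for all $h$,
\begin{equation}\label{domin}
\max\{\E_k\ip zh^2,\ \|V^{1/2}h\|^2\}\le3\|(A+t)^{1/2}h\|^2\le3\|(A^++t)^{1/2}h\|^2 .
\end{equation}
All quantities below are bounded by $Cn^2$, so the complement of $\mathcal E_k$ contributes negligibly to their expectations. In particular, $\E\zeta^2\le C$ and $\E\|V^{1/2}a_k\|^2\le C$.

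Write $a_{k+1}-a_k=d_1+d_2$, with $d_1=g(A^+)(r^+-r)$ and $d_2=\{g(A^+)-g(A)\}r$. Then
\begin{equation}\label{d1}
\|d_1\|\le\frac{4|\zeta|}{nt},\qquad \|(A^++t)^{1/2}d_1\|\le\frac{4|\zeta|}{nt^{1/2}} .
\end{equation}
For ridge regression, $g=1$ and $d_2=0$. Then \eqref{stab}--\eqref{d1} give $\E|\Lambda(q)|\le C\{(nt)^{-1}+n^{-1/2}\}$, which proves the first bound.

\emph{Step 3: smoothing the threshold.} Put $\delta=(t/n)^{1/2}\le t$ and $q_T(\lambda)=\min\{1,(\lambda-T)_+/\delta\}$. This filter differs from $1_{(T,\infty)}$ only on $(T,T+\delta)$. A given $\hl_j$ lies in that interval with $T$-probability at most $\delta/t$. By \eqref{crude},
\begin{equation}\label{ramp}
\E|\Lambda(1_{(T,\infty)})-\Lambda(q_T)|\le2(\delta/t)(nt)^{-1/2}=2/(nt).
\end{equation}
The filter $q_T$ corresponds to $g(\lambda)=(1+t/\lambda)q_T(\lambda)$, which takes values in $[0,2]$.

Let $g[x,y]=\{g(x)-g(y)\}/(x-y)$, defined by its right limit at $x=y$. Fix $y\ge0$ and put $D=|T-y|+\delta$. We claim that
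\begin{equation}\label{TV}
\text{the total variation of } x\mapsto g[x,y]\text{ on }[0,\infty)\text{ is at most }C/D .
\end{equation}
On $|x-y|\ge D/4$, the derivative is bounded by $|g'(x)|/|x-y|+2/(x-y)^2$. Since $\int|g'|\le C$, this region contributes at most $C/D$.

On $|x-y|\le D/4$, the formula $g[x,y]=\int_0^1g'\{y+v(x-y)\}\,dv$ bounds the variation by that of $g'$ on the same interval. If $D\le4\delta$, we use that $g'$ has total variation at most $C/\delta$. If $D>4\delta$, the interval lies either to the left of $T$, where $g'=0$, or inside $[T+D/2,\infty)$, where $g'(\lambda)=-t/\lambda^2$ has variation at most $2/D$. This proves \eqref{TV}.

\emph{Step 4: averaging over the threshold.} Let $E_x$ and $E_y^+$ be the eigenprojectors of $A$ and $A^+$, including those for the eigenvalue $0$. Since $(y-x)E_y^+E_x=n^{-1}E_y^+zz^\top E_x$,
\[
d_2=\frac1n\sum_yE_y^+z\sum_xg[x,y]\ip z{E_xr}.
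\]
Let $\mathcal M=\max_x|\sum_{x'\le x}\ip z{E_{x'}r}|$, which does not depend on $T$. As $g[x,y]\to0$ for $x\to\infty$, summation by parts and \eqref{TV} bound the inner sum by $C\mathcal M/(|T-y|+\delta)$.

We bound $\mathcal M$ by the Rademacher--Menshov argument. On $\mathcal E_k$, for any set $B$ of eigenvalues, \eqref{domin} gives
\[
\E_k\Big(\sum_{x\in B}\ip z{E_xr}\Big)^2\le3\sum_{x\in B}\|(A+t)^{1/2}E_xr\|^2 .
\]
The right side is additive in $B$, with total at most $3$. There are at most $n$ distinct eigenvalues. Each partial sum splits into dyadic blocks, with at most one block at each of $C\log n$ scales. The Cauchy--Schwarz inequality then yields $\E\mathcal M^2\le C\log^2n$.

Let $\E_T$ average over $T$ alone. For every $y\ge0$, using $y+t\le3t+|T-y|$,
\[
\E_T\frac1{|T-y|+\delta}\le\frac{C\log n}t,\qquad
\E_T\frac{y+t}{(|T-y|+\delta)^2}\le\frac C\delta .
\]
Also $\sum_y\|E_y^+z\|\,\|E_y^+Z_{k+1}^c\|\le4$ and $\sum_y\|E_y^+z\|^2\le4$. Therefore
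\[
\E|\ip{d_2}{Z_{k+1}^c}|\le\frac{C\log^2n}{nt},\qquad
\E\|(A^++t)^{1/2}d_2\|^2\le\frac{C\log^2n}{n^2\delta}\le\frac Cn ,
\]
where the last step uses $\delta\ge n^{-7/8}$. Apply \eqref{stab} for each $T$ and average, using Jensen's inequality for the square root. With \eqref{domin} and \eqref{d1}, this gives $\E|\Lambda(q_T)|\le C\{(nt)^{-1}\log^2n+n^{-1/2}\}$. The second bound now follows from \eqref{ramp} and \eqref{reduce}. \qed

\subsection{Proof of Theorem \ref{T4}}

Call a maximal run of observations with the same step size an \emph{epoch}. Let $\eta_k$ and $w_k$ be the values of $\eta$ and $\eta S$ when observation $k$ arrives. Both depend only on earlier observations, and $e_k=X_k-\ip{w_k}{U_k}$. Since $\|U\|^2\le2$ and $\eta\le1/2$, an update $S^+=S+eU$ satisfies
\begin{equation}\label{energy}
\eta(\|S^+\|^2-\|S\|^2)=2e(X-e)+\eta e^2\|U\|^2\le2eX-e^2\le X^2 .
\end{equation}

\begin{lemma}\label{Llms}
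Assume (B1) and fix $0<\eta\le1/2$. Let $S_0=0$ and $S_k=(I-\eta U_kU_k^\top)S_{k-1}+X_kU_k$. Then $\max_{k\le n}\|S_k\|^2=o_P(n)$.
\end{lemma}

\begin{proof}
We first show that $\E\|S_n\|^2=o(n)$. The recursion is linear in its input $X$, and each factor $I-\eta U_kU_k^\top$ is a contraction. Given $\epsilon>0$, write $X=\xi+\ip hU+\tX$ with $\E\xi^2\le\epsilon$. We treat the three inputs separately.

For the input $\xi$, inequality \eqref{energy}, which does not use the bound on $X$, gives $\E\|S_n\|^2\le\epsilon n/\eta$. For the input $\ip hU$, the norm of $\eta S_k-h$ is nonincreasing, so $S_n$ is bounded.

For the input $\tX$, we have
\[
S_n=\sum_{i=1}^n(I-\eta U_nU_n^\top)\cdots(I-\eta U_{i+1}U_{i+1}^\top)\tX_iU_i .
\]
Because $\E(\tX U)=0$, the $i$th term has mean zero given the later observations. The terms are therefore orthogonal, and
\[
\E\|S_n\|^2=\sum_{j=0}^{n-1}\E\,\tX^2\ip U{M_jU},\qquad
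M_0=I,\quad M_{j+1}=\E(I-\eta UU^\top)M_j(I-\eta UU^\top).
\]
The map $M_j\mapsto M_{j+1}$ preserves order, and $M_1\preceq M_0$. So the $M_j$ decrease strongly to a fixed point $M\succeq0$. With $\Sigma_U=\E UU^\top$, the fixed-point equation is $\Sigma_UM+M\Sigma_U=\eta\,\E\ip U{MU}UU^\top$. Taking traces,
\[
2\,\E\ip U{MU}=\eta\,\E\ip U{MU}\|U\|^2\le\E\ip U{MU}.
\]
Thus $\ip U{MU}=0$ almost surely, and dominated convergence gives $\E\|S_n\|^2=o(n)$. Since $\epsilon$ is arbitrary, the same holds for the input $X$.

Finally, \eqref{energy} shows that for any $\epsilon>0$,
\[
\max_{k\le n}\|S_k\|^2\le\max_{0\le i\le1/\epsilon}\|S_{\lfloor i\epsilon n\rfloor}\|^2+(\epsilon n+1)/\eta .
\]
The first term is $o_P(n)$, and the lemma follows.
\end{proof}

\emph{Deterministic bounds.} Put $Q=\sum_ke_k^2$. Summing \eqref{energy} over all epochs gives the first inequality below, and the second follows from it by Cauchy--Schwarz. Summing over the initial part of one epoch gives the third:
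\begin{equation}\label{det}
\sum_ke_kX_k\ge Q/2,\qquad Q\le4n,\qquad \max_k\|w_k\|^2\le(nQ)^{1/2}.
\end{equation}
In an epoch with $\eta<1/2$, the final value of $\|S\|^2$ is at most $\eta n+1/\eta\le2\eta n$. In an epoch with $\eta=1/2$ it is at most $n/\eta=4\eta n$. The vector $B_n=\sum_ke_kU_k$ is the sum of the final values of $S$, and the step sizes grow geometrically. Hence
\begin{equation}\label{balance}
\|B_n\|\le7(n\eta_n)^{1/2}.
\end{equation}
With $\vartheta=(\alpha,\gamma)$, whenever $Q>0$,
\begin{equation}\label{iv}
\tb_n-\beta=\Big(\sum_ke_k\varepsilon_k+\ip\vartheta{B_n}\Big)\Big/\sum_ke_kX_k .
\end{equation}
By \eqref{model}, the $e_k\varepsilon_k$ are martingale differences. By (B2), their sum has second moment at most $\E Q\le4n$.

\emph{Proof of (a).} On $\mathcal P$, the numerator in \eqref{iv} has second moment at most $Cn$. It remains to bound $Q$ from below. Let $n^{-2}\le x\le1/16$ and $L=6x^{1/2}n$, and let $\iota_k$ be the indicator of $\|w_k\|^2\le x^{1/2}n$. If $\iota_k=1$, then $e_k^2\le2+4\|w_k\|^2\le L$. The conditional mean of $e_k^2$ given the past is at least $\Omega\ge1/4$. Since $\exp(-y)\le1-y/2$ on $[0,1]$, the process
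\[
\exp\Big\{L^{-1}\sum_{j\le k}\iota_j(1/8-e_j^2)\Big\}
\]
is a supermartingale. On $\{Q\le xn\}$, all $\iota_k$ equal one by \eqref{det}. Markov's inequality gives
\[
\Pr(Q\le xn)\le\exp\{-1/(96x^{1/2})\}.
\]
Consequently $\Pr(Q\le1/n)\le\exp(-n/96)$ and $\E\{(n/Q)^2;\,Q>1/n\}\le C$. The upper bound follows from \eqref{det}, \eqref{iv} and the Cauchy--Schwarz inequality.

For the lower bound, take $Z=0$, $X=s$ and $\varepsilon\sim N(0,1)$, and apply Le Cam's two-point bound to $\beta=0$ and $\beta=n^{-1/2}$.

\emph{Proof of (b).} Fix a step size $\eta=2^{-l}<1/2$. For large $n$, the event $\eta_n>\eta$ requires an epoch with step $\eta$ that ends by doubling. Such an epoch starts from $S=0$ at a stopping time and then follows the recursion of Lemma~\ref{Llms} on fresh observations. The probability that it reaches $\|S\|^2>\eta n$ within $n$ steps tends to zero. Hence $\eta_n\to0$ in probability, and $B_n=o_P(n^{1/2})$ by \eqref{balance}.

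Next fix $h\in\mathbb R\oplus\mathcal H$ and put $X^h=X-\ip hU$. As in \citet{Cesa96}, an update $w^+=w+\eta eU$ satisfies
\[
\eta^{-1}(\|w^+-h\|^2-\|w-h\|^2)\le2e(X^h-e)+2\eta e^2\le(X^h)^2-e^2+2\eta e^2 .
\]
Each epoch starts at $w=0$, and the sum of $1/\eta$ over epochs is at most $2n^{1/2}$. Therefore
\[
Q\le\sum_k(X_k^h)^2+8n\eta_n+2n^{1/2}\|h\|^2 .
\]
By orthogonality, $\E e_k^2=\Omega+\E(e_k-\tX_k)^2$. Also $\E\eta_n\to0$ and $\inf_h\E(X^h)^2=\Omega$. It follows that
\begin{equation}\label{cons}
\frac1n\sum_k\E(e_k-\tX_k)^2\to0 .
\end{equation}
The variables $(e_k-\tX_k)\varepsilon_k$ are martingale differences. By (B2) and \eqref{cons}, their sum is $o_P(n^{1/2})$. Also by \eqref{cons}, $n^{-1}\sum_ke_kX_k\to\E(\tX X)=\Omega$ in probability. Substituting in \eqref{iv} gives the expansion.

For the variance, let $\Sigma=\E WW^\top$, $\widehat\Sigma=\mathbb P_n(WW^\top)$ and $\lambda=n^{-1/4}$. Write $Y=\ip\theta W+\varepsilon$ with $\theta$ orthogonal to the kernel of $\Sigma$. Then
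\[
\widehat\theta-\theta=(\widehat\Sigma+\lambda)^{-1}\mathbb P_n(\varepsilon W)-\lambda(\widehat\Sigma+\lambda)^{-1}\theta
=-\lambda(\Sigma+\lambda)^{-1}\theta+O_P(n^{-1/2}/\lambda)=o_P(1).
\]
Since $W$ is bounded, the fitted residuals differ from the $\varepsilon_k$ by $o_P(1)$, uniformly in $k$. By (B2) and \eqref{cons}, $n^{-1}\sum_ke_k^2\varepsilon_k^2\to\E(\tX^2\varepsilon^2)$ in probability. Together with $Q\le4n$, this gives $\widetilde\sigma_n^2\to\sigma^2$ in probability. \qed

\subsection{Proof of Theorem \ref{T5}}

Put $p=1/(4n)$ and $a^2=4pR/(1-p)$, so that $R/n\le a^2\le1$. Under both $P_0$ and $P_1$, let $(X,Z,Y)$ equal $(s,0,0)$ or $(s,as\psi_1,as)$, each with probability $(1-p)/2$. With the remaining probability $p$, let $X=0$ and $Z=Rs\psi_1$, with $Y=Rs$ under $P_0$ and $Y=-s$ under $P_1$.

Under $P_0$ we have $Y=\ip{\psi_1}Z$, so $\beta=0$ and $\varepsilon=0$. Under $P_1$, take $\alpha=0$, $\beta=a/2$ and $\gamma=0$. The error equals $-as/2$, $as/2$ and $-s$ on the three types. Hence $\E\varepsilon=\E(\varepsilon X)=0$ and
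\[
\E(\varepsilon Z)=\{(1-p)a^2/4-pR\}\psi_1=0 .
\]
Under both laws $\E\Psi(\|Z\|)\le\Psi(1)+p\Psi(R)\le\Psi(1)+1$, so both belong to $\mathcal P_\Psi$. The laws of the two samples are within $np=1/4$ in total variation, and the values of $\beta$ differ by $a/2$. Le Cam's two-point bound gives a risk of at least $ca\ge c(R/n)^{1/2}$.

Since $\Psi$ is finite, we can let $R\to\infty$ with $n$. For $\Psi(x)=x^4$, take $R=n^{1/4}$. \qed

\end{document}
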